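# Conditional Generative Learning from Many Sources with Unknown Encoders: Minimax Exponents and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional generation in a target domain with $n_0$ observations, helped by $s$ reliable sources with $m\ge2$ observations each. Covariates have dimension $d$ and responses have dimension $q$. Up to a discrepancy $h$, the domains share a generator acting on an $r$-dimensional representation. The encoder is unknown, nonparametric and may differ between domains. We determine the minimax conditional Wasserstein risk up to logarithms, under Lipschitz, overlap and bounded-density conditions, when $d\ge2r+2$, $q\ge4$ and the amount of source data is at most polynomial in $n_0$.

Large sources act through their pooled sample size. Small sources obey a different law. If the reliable set is known and $m\le n_0^{d/(r+q)}$, the rate is
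$$n_0^{-1/(d+2)}+\min\big\{n_0^{-1/(r+q)},\ h+(sm^2)^{-1/(d+2r+q)}\big\}.$$
We also determine the rate when an unknown set of sources, forming a constant fraction, supplies arbitrary data. Robustness then costs nothing in the exponent if $m\ge n_0$. It removes the entire polynomial gain from transfer if $m\le n_0^{(d+r)/(2r+2q)}$.

## 1 INTRODUCTION

A conditional generator must reproduce the whole law of a response $Y\in\mathbb R^q$ given a covariate $X\in\mathbb R^d$. This is expensive. For Lipschitz conditional laws and $q\ge3$, the optimal Wasserstein error from $n_0$ observations is $n_0^{-1/(d+q)}$ (Park et al., 2026). It is therefore natural to borrow data from related hospitals, devices or image collections.

Zhu, Zhang and Ren (2025) proposed a framework for doing so. Domains may have very different covariates, but a nonlinear encoder maps them to a common $r$-dimensional space, where the reliable domains have nearly the same conditional law. With $n$ pooled observations, they state the rate $n^{-1/(r+q)}+n_0^{-1/r}$ when the reliable set is known. When it is unknown, their bound falls back to $n_0^{-1/(r+q)}$. They interpret this as a trade-off between robustness and efficiency.

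Their loss conditions on the learned representation, so it does not charge for information that the encoder discards. They give no lower bounds. Two basic questions thus remain for the law of $Y$ given $X$. Can sources be pooled when their encoders must also be learned? Is the trade-off with robustness real?

Both answers depend on how the data are divided among the sources. A source that is too small to learn its own encoder can still be useful, because two observations with nearby covariates have almost the same conditional law. Many such pairs reveal a subspace that approximately contains the conditional laws, and the target sample can finish the task inside that subspace. We show that this mechanism is optimal, and we determine when outliers can destroy it.

Under the assumptions of Section 3, our contributions are as follows.

- We find the minimax rate, up to logarithms, when the reliable set is known (Theorem 4.1). The pooled exponent $1/(r+q)$ is correct for large sources. For small sources the effective sample size is $sm^2$ and the exponent is $1/(d+2r+q)$. Polynomially many sources with two observations each remove $q$ from the target's rate.
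- We find the minimax rate, up to logarithms, with a constant fraction of arbitrary outlier sources (Theorem 5.1). It has one additional term, which does not decrease with the number of sources.
- We show that this term disappears when the outlier sources are i.i.d. samples satisfying the same density bounds as the reliable ones (Theorem 5.2).

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\ell=\log n_0$. The 1-Wasserstein distance is $W_1$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,r,q$ and the parameters $L,B,\gamma$ below. Throughout, $n_0$ is sufficiently large in terms of these quantities.

## 2 RELATED WORK

**Rates for conditional generation.** Liu et al. (2021) study conditional Wasserstein GANs. Tang and Yang (2025) and Park et al. (2026) give minimax rates in a single domain. Sufficient representations are used by Liu et al. (2026) and Zeng and Bura (2026), and Tian and Shen (2024) analyze transfer through a shared embedding. Our target stage follows the model-selection approach to composite structure of Baraud and Birgé (2014). We are not aware of earlier matching bounds in the number and size of sources with nonparametric encoders.

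**Many small tasks.** The use of pairs to learn the span of a mixture goes back at least to Rabani et al. (2014). The closest algorithmic idea is that of Kong et al. (2020) for mixed linear regression, where small tasks supply a subspace and larger tasks are clustered inside it. Our pair threshold has the form of the spectral threshold in Gaussian clustering, which Even et al. (2025) study as a computational barrier. In our small-source regime it binds every estimator.

**Unreliable sources.** Our outlier model is that of untrusted batches (Qiao and Valiant, 2018), with the target serving as verified data (Charikar et al., 2017). The selection criterion adapts the resilience argument of Steinhardt et al. (2018). Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits to adaptation in multitask classification, and Tian et al. (2026) study contaminated multitask learning. We compute the cost of adaptation for conditional generation.

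## 3 PROBLEM SET-UP

There are $T$ sources, each containing $m\ge2$ points of $[0,1]^d\times[0,1]^q$. A set $S\subseteq[T]$ of size $s\ge1$ is reliable, and we put $n=sm$. The target has index $0$ and size $n_0$.

The domains $t\in S\cup\{0\}$ supply independent i.i.d. samples, with $X^{(t)}\sim P_X^{(t)}$ and conditional response law $\kappa_t(x)$. The other sources supply arbitrary data, not necessarily i.i.d. The target sample is independent of all source data.

**Assumption 1 (similarity).** There is a map $\Gamma$ from $[0,1]^r$ to probability laws on $[0,1]^q$ that is $L$-Lipschitz in $W_1$. There are measurable encoders $R_t:[0,1]^d\to[0,1]^r$, and we write $P_Z^{(t)}$ for the law of $Z^{(t)}=R_t(X^{(t)})$. We have $\kappa_0=\Gamma\circ R_0$ and, for $t\in S$,
$$\mathbb E\,W_1\big(\kappa_t(X^{(t)}),\Gamma(Z^{(t)})\big)\le h,\qquad P_Z^{(0)}\le B\,P_Z^{(t)} .$$

The first inequality is the reliability condition of Zhu et al. (2025). The second relaxes invariance of the representation to overlap. When the domains occupy disjoint unit cubes of $\mathbb R^d$, the $R_t$ are translated restrictions of one common encoder. Allowing them to differ thus models unrestricted shifts in the location of the covariates.

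**Assumption 2 (regularity).** For $t\in S\cup\{0\}$, the map $\kappa_t$ is $L$-Lipschitz in $W_1$. For $t\in S$, the law $P_X^{(t)}$ has a density in $[1/B,B]$, and each $\kappa_t(x)$ has a density at most $B$.

**Assumption 3 (parameters).** The constants $L>0$, $B\ge2$ and $\gamma>0$ are fixed. Moreover $r\ge1$, $d\ge2r+2$, $q\ge4$ and $Tm\le n_0^\gamma$.

**Risk.** By noise outsourcing, every probability kernel $\hat\kappa$ is realized by a conditional generator. Its risk is
$$\mathbb E\int W_1\big(\hat\kappa(x),\kappa_0(x)\big)\,P_X^{(0)}(dx).$$
Let $\mathfrak R_{\rm or}$ be the minimax risk over randomized estimators that know $S$. Let $\mathfrak R_{\rm sel}$ be the minimax risk over those that know only $s$.

**The rates.** Put
$$\varepsilon_{\rm reg}=n_0^{-\frac1{d+2}},\qquad \varepsilon_{\rm pool}=\min\Big\{n_0^{-\frac1{r+q}},\ h+n^{-\frac1{r+q}}\Big\}.$$
The other two terms come from perturbations of the response density with height $\eta$ and width $\epsilon/\eta$. Their Wasserstein size is of order $\epsilon$. For $\epsilon,\eta\in(0,1]$, consider four inequalities.

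| | Inequality | Interpretation |
|---|---|---|
| (T) | $n_0\epsilon^{r+q}\le\eta^{q-2}$ | The target cannot learn the perturbation. |
| (C) | $m\epsilon^d\eta^2\le1$ | One covariate cell of a source cannot reveal its latent position. |
| (P) | $sm^2\epsilon^{d+2r+q}\le\eta^{q-4}$ | The nearby pairs of all sources cannot learn the perturbation. |
| (O) | $m^2\epsilon^{d+r}\eta^4\le1$ | A whole source cannot be distinguished from noise. |

Let $\varepsilon_{\rm pair}$ be the largest $\epsilon$ for which some $\eta$ satisfies (T), (C) and (P). Let $\varepsilon_{\rm rob}$ be the largest $\epsilon$ for which some $\eta$ satisfies (T) and (O). Since $q\ge4$, the best $\eta\le1$ is the largest one allowed by (C), respectively (O). Hence
$$\varepsilon_{\rm pair}=\min\Big\{n_0^{-\frac1{r+q}},\ (sm^2)^{-\frac1{d+2r+q}},\ (n_0^2m^{q-2})^{-\frac1{2r+2q+d(q-2)}},\ (s^2m^q)^{-\frac1{4r+2q+d(q-2)}}\Big\},$$
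$$\varepsilon_{\rm rob}=\min\Big\{n_0^{-\frac1{r+q}},\ (n_0^4m^{2q-4})^{-\frac1{4(r+q)+(d+r)(q-2)}}\Big\}.$$
Finally, set $\varepsilon_{\rm or}=\varepsilon_{\rm reg}+\varepsilon_{\rm pool}+\varepsilon_{\rm pair}$.

## 4 ORACLE TRANSFER

Here $S$ is known. We treat each resolution of the response separately.

**Discretization.** At level $j\ge0$, the grid $2^{-j}\mathbb Z^q\cap[0,1]^q$ has $J=(2^j+1)^q$ points. Randomly round a response $y$ to the grid point $w$ with probability
$$\phi_w(y)=\prod_{l=1}^q(1-2^j|y_l-w_l|)_+.$$
A law $\nu$ then becomes a probability vector $\nu^{[j]}\in\mathbb R^J$.

Fix a power of two $\epsilon\in[\varepsilon_{\rm reg},1]$ and suppose that $\eta:=2^j\epsilon\le1$. Divide the covariate cube into $I=\epsilon^{-d}$ equal cubic cells. Put $K=\epsilon^{-r}$ and $\lambda=m/I$. For a large constant $C_0$, call the design *dense* if $\lambda\ge C_0\ell$ and *sparse* otherwise. Set
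$$(b,\theta)=\begin{cases}(\lfloor\lambda/(4B)\rfloor,\ 1)&\text{if dense},\\ (1,\ \min\{1,\lambda^2\})&\text{if sparse}.\end{cases}$$
Cell $i$ of source $t$ is *active* if it contains at least $2b$ observations. In that case let $U_{ti}$ and $U'_{ti}$ be the empirical probability vectors of its first $b$ and next $b$ rounded responses.

A *critic* is a matrix $F\in[-1,1]^{K\times J}$. We write $F\perp V$ if $F$ vanishes on the subspace $V$. Put
$$M_F=F^\top(\mathrm{Id}_K+FF^\top/J)^{-1}F.$$
For $A\subseteq[T]$, define the scores
$$\hat\Psi_A(F)=\frac1{sI}\sum_{t\in A}\sum_{i\text{ active}}\|FU_{ti}\|_\infty,\qquad \hat\Phi_A(F)=\frac1{\theta sI}\sum_{t\in A}\sum_{i\text{ active}}U_{ti}^\top M_FU'_{ti}.$$

**Stage 1.** The sources produce a subspace $V\subseteq\mathbb R^J$. Let $C_1$ be a large constant. There are four cases.

1. If (T) fails, take $V=\mathbb R^J$.
2. If (T) holds, (C) fails and the design is sparse, take $V=\{0\}$.
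3. If (T) holds, (C) fails and the design is dense, use the score $\hat\Theta=\hat\Psi$ and the threshold $\tau=C_1\ell^{1/2}\eta$.
4. If (T) and (C) hold, use $\hat\Theta=\hat\Phi$ and $\tau=C_1\ell^3\eta^2$.

In Cases 3 and 4, take any $V$ of dimension at most $D=\lceil K/\eta^2\rceil$ such that $\hat\Theta_S(F)\le\tau$ for all $F\perp V$. If there is none, take $V=\{0\}$.

**Stage 2.** Choose a minimal $1/n_0$-net, in $\|\cdot\|_1$, of $\{v\in V:\|v\|_1\le2\}$. Consider all maps that are constant on the covariate cells and take at most $K$ values, all in this net. Select one using the first half of the target sample and the minimum-distance rule of Lemma A.2.

**Stage 3.** Let $\epsilon_0$ and $\epsilon_1$ be the smallest powers of two strictly above
$$\max\{\varepsilon_{\rm reg},n_0^{-1/(r+q)}\}\quad\text{and}\quad\max\{\varepsilon_{\rm reg},n^{-1/(r+q)},\varepsilon_{\rm pair}\},\tag{1}$$
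respectively. For every $j\le j_*=\lceil\log_2n_0\rceil$, run Stages 1 and 2 with both values of $\epsilon$. A run with $2^j\epsilon>1$ returns the zero map. Use Lemma A.2 on the second half of the target sample to select one of the two outputs, and call it $\hat g_j$. Finally, let $\hat\kappa(x)$ minimize
$$\sum_{j\le j_*}2^{-j}\|\nu^{[j]}-\hat g_j(x)\|_1$$
over probability laws $\nu$ on $[0,1]^q$. The procedure depends on the data only through finitely many discrete values, so it is measurable.

**Theorem 4.1.** *Under Assumptions 1–3,*
$$\varepsilon_{\rm or}\lesssim\mathfrak R_{\rm or}\lesssim\ell^{5/2}\varepsilon_{\rm or}.$$
*The estimator above attains the upper bound without knowing $h$.*

**Remark 1.** If $m\ge n_0$, the third entry of $\varepsilon_{\rm pair}$ is at most $\varepsilon_{\rm reg}$, and the rate is $\varepsilon_{\rm reg}+\varepsilon_{\rm pool}$. The unknown encoders then cost only the rate of one scalar Lipschitz regression in the target.

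**Remark 2.** Suppose $m\le n_0^{d/(r+q)}$. Then (C) holds with $\eta=1$ whenever $\epsilon\le n_0^{-1/(r+q)}$. Since $sm^2\epsilon^{d+2r+q}=(n\epsilon^{r+q})(m\epsilon^d)\epsilon^r$, the pair term dominates the pooled sampling term. Thus
$$\varepsilon_{\rm or}\asymp n_0^{-\frac1{d+2}}+\min\Big\{n_0^{-\frac1{r+q}},\ h+(sm^2)^{-\frac1{d+2r+q}}\Big\}.$$
For $h=0$, about $n_0^{(d+2r+q)/(d+2)}$ sources of size two bring the rate down to $n_0^{-1/(d+2)}$. This is a polynomial gain exactly when $r+q>d+2$.

## 5 SELECTED TRANSFER

Now $S$ is unknown. We assume that
$$T/B\le s\le(1-1/B)\,T.\tag{2}$$
Since $B$ is arbitrary, this covers any fixed fraction of outliers, including a majority.

### 5.1 Selection Criterion

Add $\varepsilon_{\rm rob}$ to the second maximum in (1). The only other change is in Cases 3 and 4 of Stage 1.

Call $A\subseteq[T]$ *certified* if $|A|=\lceil s/2\rceil$ and some subspace $V_A$ of dimension at most $D$ satisfies
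$$\hat\Theta_{A'}(F)\le\tau\qquad\text{for all }A'\subseteq A\text{ and all }F\perp V_A.$$
Take a maximal family of disjoint certified sets, and let $V$ be the sum of their subspaces. The criterion does not try to recover $S$. It needs no separation between reliable and outlier sources.

### 5.2 Theoretical results

**Theorem 5.1.** *Under Assumptions 1–3 and (2),*
$$\varepsilon_{\rm or}+\ell^{-6}\varepsilon_{\rm rob}\lesssim\mathfrak R_{\rm sel}\lesssim\ell^{5/2}(\varepsilon_{\rm or}+\varepsilon_{\rm rob}).$$
*The upper bound is attained without knowing $h$.*

**Theorem 5.2.** *Under Assumptions 1–3 and (2), suppose also that all $T$ sources are independent i.i.d. samples satisfying the density bounds of Assumption 2. The conditional laws of the outliers are otherwise arbitrary. Then the minimax risk with unknown $S$ lies between $c\,\varepsilon_{\rm or}$ and $C\ell^{5/2}\varepsilon_{\rm or}$.*

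**Remark 3.** Inequality (O) implies (C), so $\varepsilon_{\rm rob}\le\varepsilon_{\rm reg}$ when $m\ge n_0$. In contrast,
$$\varepsilon_{\rm rob}=n_0^{-1/(r+q)}\quad\Longleftrightarrow\quad m\le n_0^{(d+r)/(2r+2q)}.$$
Below this size, no polynomial number of sources improves on the target sample by more than a logarithmic factor. The fall-back term $n_0^{-1/(r+q)}$ of Zhu et al. (2025) is therefore unavoidable in our model for very small sources. It is avoidable for large ones.

## 6 AN EXAMPLE

Take $r=1$, $d=4$, $q=10$ and $h=0$. The target sample alone gives the rate $n_0^{-1/11}$. Fix the total amount of reliable data at $n=n_0^2$ and vary only its division among the sources. Up to logarithms, the theorems give the following rates.

| Source size $m$ | Known $S$ | Unknown $S$, arbitrary outliers |
|---|---|---|
| $2$ | $n_0^{-1/8}$ | $n_0^{-1/11}$ |
| $n_0^{1/2}$ | $n_0^{-5/32}$ | $n_0^{-1/7}$ |
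| $n_0^{2/3}$ | $n_0^{-1/6}$ | $n_0^{-1/6}$ |

## 7 CONCLUSIONS

When encoders are unknown, the pooled sample size does not determine the value of the source data. Small sources contribute through nearby pairs, and arbitrary outliers can erase this contribution below an explicit source size.

Our estimators use exhaustive search, so the results concern statistical limits. The lower bounds for $\varepsilon_{\rm pair}$ and $\varepsilon_{\rm rob}$ use encoders that are discontinuous and differ between sources, although all conditional laws are Lipschitz. We have not determined the rates for smooth encoders, for $d<2r+2$, or for i.i.d. outliers with unbounded densities.

# Supplementary Materials

## A OUTLINE OF THE ERROR ANALYSIS

We first reduce the risk to the approximation error of the Stage 1 subspace. Section B bounds that error, Section C proves the lower bounds, and Section D assembles the theorems. The first two lemmas are standard.

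**Lemma A.1.** *For probability laws $\nu,\mu$ on $[0,1]^q$,*
$$\|\nu^{[j]}-\mu^{[j]}\|_1\lesssim2^jW_1(\nu,\mu),\qquad W_1(\nu,\mu)\lesssim2^{-j_*}+\sum_{j\le j_*}2^{-j}\|\nu^{[j]}-\mu^{[j]}\|_1 .$$

*Proof.* Every function $\sum_w\pm\phi_w$ is $C2^j$-Lipschitz, which gives the first inequality.

For the second, let $f$ be 1-Lipschitz with $f(0)=0$. Let $f_j=\sum_wf(w)\phi_w$ be its level-$j$ interpolant, and put $f_{-1}=0$. Then $\|f-f_j\|_\infty\lesssim2^{-j}$. The interpolation spaces are nested, so $f_j-f_{j-1}$ is a combination of the level-$j$ functions $\phi_w$ with coefficients $O(2^{-j})$. Telescoping and Kantorovich duality finish the proof. □

For a vector-valued map $g$, put $\|g\|=\int\|g(x)\|_1P_X^{(0)}(dx)$. Write $g_j^*(x)=\kappa_0(x)^{[j]}$.

**Lemma A.2** (after Yatracos, 1985). *Let $\mathcal G$ be a finite family of maps into $\{v\in\mathbb R^J:\|v\|_1\le2\}$. From $n'$ target observations one can select $\hat g\in\mathcal G$ with*
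$$\mathbb E\|\hat g-g_j^*\|\le3\min_{g\in\mathcal G}\|g-g_j^*\|+C\sqrt{\log(2|\mathcal G|)/n'}.$$

*Proof.* Use the tests $f=\operatorname{sign}(g'-g'')$, with $g',g''\in\mathcal G$ and signs taken coordinatewise. Let $w_i$ be the rounded responses. Choose $\hat g$ to minimize, over $g\in\mathcal G$,
$$\max_f\Big|\frac1{n'}\sum_i\big(f(X_i)_{w_i}-\langle f(X_i),g(X_i)\rangle\big)\Big|.$$
Each summand is bounded by 3 in absolute value and has mean $\int\langle f,g_j^*-g\rangle\,dP_X^{(0)}$. Let $\zeta$ be the largest deviation of an average from its mean, over all $f$ and $g$. Hoeffding's inequality gives $\mathbb E\zeta\lesssim\sqrt{\log(2|\mathcal G|)/n'}$. For any $g\in\mathcal G$, the test $\operatorname{sign}(\hat g-g)$ and the minimality of $\hat g$ give $\|\hat g-g\|\le2\|g-g_j^*\|+2\zeta$. The triangle inequality completes the proof. □

Divide $[0,1]^r$ into $K$ cubes of side $\epsilon$. Let $z_k$ be their centers and $\pi_k$ their $P_Z^{(0)}$-masses. Define
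$$d_k(V)=\min_{v\in V}\|\Gamma(z_k)^{[j]}-v\|_1\le1,\qquad\mathcal E(V)=\sum_k\pi_kd_k(V).$$

**Lemma A.3.** *Suppose that, for $\epsilon=\epsilon_1$ and every level in Case 3 or 4, Stage 1 returns $V$ with*
$$\dim V\lesssim K/\eta^2,\qquad\mathbb E\,\mathcal E(V)\lesssim\ell^{3/2}\eta+2^jh.\tag{3}$$
*Then the risk of $\hat\kappa$ is at most $C\ell^{5/2}\min\{\epsilon_0,\epsilon_1+h\}$.*

*Proof.* Consider either run at a level with $\eta\le1$.

*Size of the Stage 2 family.* Since $\eta\ge\epsilon\ge\varepsilon_{\rm reg}$, we have $I\le n_0\eta^2$. In Case 1, failure of (T) gives $KJ\lesssim n_0\eta^2$. In the other cases, $d\ge2r+2$ gives
$$K\dim V\lesssim K^2\eta^{-2}\le\epsilon^{-(2r+4)}\eta^2\le n_0\eta^2.$$
The logarithm of the size of the family is therefore at most
$$I\log K+K\dim V\,\log(1+4n_0)\lesssim\ell n_0\eta^2.$$

*Approximation.* Let $v_k$ attain $d_k(V)$, so that $\|v_k\|_1\le2$. Assign to each cell the $v_k$ closest to the value of $g_j^*$ at its center. Suppose $R_0(x)$ lies in latent cube $k$. By the Lipschitz assumptions and Lemma A.1, the error at $x$ is at most $d_k(V)+C\eta$. Moving each $v_k$ to the net adds at most $1/n_0$.

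Conditionally on the sources, Lemma A.2 bounds the Stage 2 error by $C(\mathcal E(V)+\ell^{1/2}\eta)$. In Case 1, $\mathcal E(V)=0$. In Case 2, $1<\lambda\eta^2<C_0\ell\eta^2$, so $\mathcal E(V)\le1\lesssim\ell^{1/2}\eta$.

*Combining the runs.* The run with $\epsilon_0$ is always in Case 1. When $2^j\epsilon>1$, the zero map has error $1\le2^j\epsilon$. The second selection costs a factor 3 and an additive $Cn_0^{-1/2}$. Hence
$$\mathbb E\|\hat g_j-g_j^*\|\lesssim\ell^{3/2}\,2^j\min\{\epsilon_0,\epsilon_1+h\}.$$
By Lemma A.1 and the minimality of $\hat\kappa(x)$,
$$W_1(\hat\kappa(x),\kappa_0(x))\lesssim n_0^{-1}+\sum_{j\le j_*}2^{-j}\|\hat g_j(x)-g_j^*(x)\|_1.$$
Integrating and summing over the $O(\ell)$ levels proves the claim. □

## B BOUNDING THE SOURCE ERROR

For $t\in S$, let $p_{ti}$ be the law of the rounded response given that $X^{(t)}$ lies in cell $i$. Its entries are at most $B'/J$, where $B'=2^qB$. Given all cell memberships, the rounded responses are independent with these laws. For $A\subseteq S$, define
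$$\Psi_A(F)=\frac1{sI}\sum_{t\in A}\sum_i\|Fp_{ti}\|_\infty,\qquad\Phi_A(F)=\frac1{sI}\sum_{t\in A}\sum_ip_{ti}^\top M_Fp_{ti}.$$

**Lemma B.1.** *For every subspace $V$ and every nonempty $A\subseteq S$,*
$$\mathcal E(V)\lesssim\frac s{|A|}\sup_{F\perp V}\Psi_A(F)+\eta+2^jh.$$

*Proof.* By duality between $\|\cdot\|_1$ and $\|\cdot\|_\infty$, there is a critic $F\perp V$ whose $k$th row $f_k$ satisfies $\langle f_k,\Gamma(z_k)^{[j]}\rangle=d_k(V)$. Let $t\in A$. If $x$ lies in cell $i$ and $R_t(x)$ lies in latent cube $k$, Lemma A.1 gives
$$d_k(V)\le\|Fp_{ti}\|_\infty+C\eta+C2^jW_1\big(\kappa_t(x),\Gamma(R_t(x))\big).$$
Integrate against $P_X^{(t)}$. By overlap, the left side becomes at least $\mathcal E(V)/B$. On the right, each cell has mass at most $B/I$. Now average over $t\in A$. □

**Lemma B.2.** *For every critic $F$, the matrix $M=M_F$ has entries bounded by $K$ in absolute value. It satisfies $0\preceq M\preceq J\,\mathrm{Id}$ and*
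$$\tfrac12\|Fv\|_\infty^2\le v^\top Mv\le\|Fv\|_2^2\qquad(v\in\mathbb R^J).\tag{4}$$
*Consequently $\Psi_A^2\le2\Phi_A$. Moreover, some subspace $V^*$ of dimension at most $D$ satisfies $\Phi_S(F)\le B'\eta^2$ for all $F\perp V^*$.*

*Proof.* We have $0\preceq M\preceq F^\top F$, and the diagonal entries of $F^\top F$ are at most $K$. This gives the entry bound and the upper bound in (4). A singular value $x$ of $F$ gives the eigenvalue $x^2/(1+x^2/J)\le J$ of $M$.

The matrix $G=\mathrm{Id}_K+FF^\top/J$ has diagonal entries at most 2. Cauchy–Schwarz gives $y_k^2\le G_{kk}\,y^\top G^{-1}y$. Taking $y=Fv$ proves the lower bound in (4), and averaging gives $\Psi_A^2\le2\Phi_A$.

The matrix $\Sigma=(sI)^{-1}\sum_{t\in S}\sum_ip_{ti}p_{ti}^\top$ has trace at most $B'/J$. Let $V^*$ be spanned by its leading $\min\{D,J\}$ eigenvectors. Each row $f$ of a critic $F\perp V^*$ satisfies $f^\top\Sigma f\le B'\|f\|_2^2/(JD)\le B'/D$. By (4), $\Phi_S(F)\le KB'/D\le B'\eta^2$. □

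**Lemma B.3.** *Let $\mathcal A$ be a fixed nonempty family of subsets of $S$. For a large constant $C$, put*
$$N=\theta sI,\qquad u=C\ell\,(KJ+\log|\mathcal A|),\qquad\Delta=\frac1b\Big(\sqrt{\frac{Ku}N}+\frac{Ku}N\Big).$$
*With probability at least $1-1/n_0$, all critics $F$ and all $A\in\mathcal A$ satisfy*
$$c\,\Phi_A(F)-C\Delta\le\hat\Phi_A(F)\le C\Phi_A(F)+C\Delta.\tag{5}$$
*If the design is dense, they also satisfy*
$$|\hat\Psi_A(F)-\Psi_A(F)|\lesssim\sqrt{\ell/\lambda}+\sqrt{\ell KJ/n}.\tag{6}$$

*Proof.* In the dense design, each reliable cell has expected count at least $\lambda/B\ge4b$. By Chernoff's bound, all reliable cells are active except with probability $n_0^{-2}$, provided $C_0$ is large. We work on this event. In the sparse design, $m\ge2$ and the covariate density bounds imply that each reliable cell is active with probability of order $\theta$.

Fix $F$ and $A$, and drop the indices $t,i$. Sums below run over the active cells of the sources in $A$. Let $Q=\sum p^\top Mp$. Each term lies in $[0,B']$, since $M\preceq J\,\mathrm{Id}$.

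*Activation.* Multinomial counts are negatively associated. Chernoff bounds therefore apply to nonnegative weighted sums of the activation indicators (Dubhashi and Ranjan, 1998). Except with probability $Ce^{-u}$, there are at most $C(N+u)$ active reliable cells, and
$$cN\Phi_A-Cu/b\le Q\le CN\Phi_A+Cu/b.\tag{7}$$
Here $b=1$ in the sparse design, while $Q=N\Phi_A$ in the dense design.

*Responses.* Condition on the cell memberships. For each row $f_k$, the variables $\langle f_k,U'-p\rangle$ are independent across cells and sub-Gaussian with variance proxy $1/b$. Apply the tail bound for sums of squared sub-Gaussian variables to each row, and then use (4). Except with probability $Ke^{-u}$,
$$Q':=\sum U'^\top MU'\le2Q+CK(N+u)/b.$$

For any probability vector $v$, the vector $Mv$ is bounded entrywise by $K$. Viewed as a function of the rounded response, its variance under $p$ is at most
$$(B'/J)\|Mv\|_2^2\le B'v^\top Mv.$$
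Apply Bernstein's inequality to the individual responses. Do this first for those forming $U$, conditionally on all $U'$, and then for those forming $U'$. Except with probability $4e^{-u}$,
$$\Big|\sum(U-p)^\top MU'\Big|\lesssim\sqrt{\frac{uQ'}b}+\frac{uK}b,\qquad\Big|\sum p^\top M(U'-p)\Big|\lesssim\sqrt{\frac{uQ}b}+\frac{uK}b.$$
Adding these bounds and using the arithmetic–geometric mean inequality yields
$$|N\hat\Phi_A-Q|\le\frac Q2+\frac{C\sqrt{uK(N+u)}+CuK}b\le\frac Q2+CN\Delta.$$
Together with (7), this proves (5) for the fixed $F$ and $A$.

*The dense score.* For every $A\subseteq S$, the left side of (6) is at most
$$\frac1{sI}\sum_{t\in S}\sum_i\|F(U_{ti}-p_{ti})\|_\infty .$$
This quantity has mean at most $\sqrt{2\log(2K)/b}$. Changing one of its $sIb\asymp n$ responses changes it by at most $2/(sIb)$. McDiarmid's inequality gives (6) except with probability $e^{-C\ell KJ}$.

*Uniformity.* By Assumption 3, all scores are Lipschitz in $F$ with constants polynomial in $n_0$. The error terms in (5) and (6) are at least an inverse polynomial in $n_0$. A grid of critics with logarithmic cardinality $O(\ell KJ)$ therefore suffices. A union bound over this grid and over $\mathcal A$ completes the proof. □

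**Lemma B.4.** *Let $\epsilon=\epsilon_1$ and consider Case 3 or 4. Take $\mathcal A=\{S\}$ for the estimator of Section 4. For the estimator of Section 5, let $\mathcal A$ contain all subsets of $S$. If $C_1$ is large, then with probability at least $1-1/n_0$, for all $A\in\mathcal A$ and all critics $F$:*

*(i) $F\perp V^*$ implies $\hat\Theta_A(F)\le\tau$;*

*(ii) $\hat\Theta_A(F)\le\tau$ implies $\Psi_A(F)\lesssim\ell^{3/2}\eta$.*

*Proof.* In Case 3, $1/\lambda<\eta^2$. Also $KJ/n\lesssim\eta^q/(n\epsilon^{r+q})\le\eta^2$ by (1). The error in (6) is thus $O(\ell^{1/2}\eta)$, and both claims follow from Lemma B.2.

In Case 4, (T) and (C) hold. Since $\epsilon>\varepsilon_{\rm pair}$, inequality (P) fails. Therefore
$$K^2J\lesssim sI\lambda^2\eta^4.$$
For the estimator of Section 5 we also have $\epsilon>\varepsilon_{\rm rob}$. Hence (O) fails, which says that $K<I\lambda^2\eta^4$. Since $\log|\mathcal A|$ is zero for the first estimator and at most $s$ for the second, both satisfy $Ku\lesssim\ell\,sI\lambda^2\eta^4$.

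In either design, $\theta b^2\gtrsim\lambda^2/\ell^2$. Consequently
$$x:=b^{-1}\sqrt{Ku/N}\lesssim\ell^{3/2}\eta^2.$$
By (C), $b\eta^2\le1$, so $\Delta=x+bx^2\lesssim\ell^3\eta^2$. Both claims now follow from (5) and Lemma B.2. □

## C LOWER BOUNDS

### C.1 A family of generators

Let $\epsilon\le1/2$ and $\delta\le1$ be powers of two. Let $0<a\le1/2$ satisfy $a\delta\le L\epsilon$. In this section $I=\epsilon^{-d}$, $K=\epsilon^{-r}$, $J=\delta^{-q}$ and $\lambda=m/I$. All covariates in the target and the reliable sources are uniform.

Index the $K$ latent cubes by $(k,\sigma)\in[K/2]\times\{\pm1\}$. On a latent cube or covariate cell with center $z_c$, put $\psi(z)=1-2\|z-z_c\|_\infty/\epsilon$. Divide the response cube into $J$ cubes of side $\delta$, and halve each along the first coordinate. Let $\varphi_w$ equal $1$ and $-1$ on the two halves of cube $w$, and $0$ elsewhere.

For $\xi\in\{\pm1\}^{(K/2)\times J}$ and $z$ in cube $(k,\sigma)$, let $\Gamma_\xi(z)$ have density
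$$1+a\sigma\psi(z)\sum_w\xi_{kw}\varphi_w(y).$$
This density lies in $[1/2,3/2]$. Changing $\psi$ by $t$ changes the law by at most $a\delta|t|/4$ in $W_1$. Since $\psi$ vanishes on cube boundaries, $\Gamma_\xi$ is $L$-Lipschitz.

A *labeling* assigns a latent cube, with center $z_{c(i)}$, to each covariate cell $i$, with center $x_i$. Its encoder is
$$R(x)=z_{c(i)}+\|x-x_i\|_\infty\,(1,0,\dots,0)\qquad(x\text{ in cell }i).$$
Then $\psi(R(x))=\psi(x)$, so $\Gamma_\xi\circ R$ is also $L$-Lipschitz. The law of $R(X)$ within a latent cube does not depend on the labeling. Overlap is therefore a condition on label frequencies alone.

Call a labeling *balanced* if it uses each cube $I/K$ times, and *admissible* if it uses each at least $I/(2K)$ times. Unless stated otherwise, the target has a fixed balanced labeling. Sources with admissible labelings and conditional laws $\Gamma_\xi\circ R_t$ then satisfy Assumptions 1 and 2 with $h=0$.

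**Lemma C.1.** *Every kernel $\hat\kappa$ determines signs $\hat\xi$ such that its loss is at least $c\,a\delta$ times the fraction of entries with $\hat\xi_{kw}\ne\xi_{kw}$.*

*Proof.* Let $g_w(y)$ be $\varphi_w(y)$ times the distance from $y$ to the boundary of its half-cube. Then $\int g_w=0$ and $\int g_w\varphi_w=c_q\delta/J$ for a constant $c_q>0$. Every sum $\sum_w\pm g_w$ is 1-Lipschitz. For $x$ with label $(k,\sigma)$, duality gives
$$W_1(\hat\kappa(x),\kappa_0(x))\ge\sum_w\Big|\sigma\!\int g_w\,d\hat\kappa(x)-\frac{c_qa\delta}J\psi(x)\xi_{kw}\Big|.$$
Integrate $\sigma\int g_w\,d\hat\kappa(x)$ over the cells with first label $k$, and let $\hat\xi_{kw}$ be the sign of the result. These cells have total mass $2/K$, and $\psi$ has mean $1/(d+1)$ on each. Every wrong sign thus contributes at least $ca\delta/(KJ)$ to the loss. □

Write $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). Suppose the signs are uniform, and flipping any one of them changes the data law by $\mathsf H^2\le1/4$. Then the expected fraction of wrong signs is at least $1/4$.

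Recall that $\mathsf H^2$ is subadditive over products. For one observation from a domain with a fixed balanced labeling, flipping one entry of $\xi$ gives
$$\mathsf H^2\lesssim a^2/(KJ),\tag{8}$$
because the joint density changes by at most $2a$ on a set of volume $2/(KJ)$. Below, rounding $\epsilon$ and $\delta$ down to powers of two affects only constants.

**Lemma C.2.** $\mathfrak R_{\rm or}\gtrsim\varepsilon_{\rm reg}+\varepsilon_{\rm pool}$.

*Proof.* Take $\delta=\epsilon$ and let $a$ be a small constant. If all reliable sources have the target law, (8) permits $\epsilon\asymp(n_0+n)^{-1/(r+q)}$.

If $h>0$, we may instead give the sources balanced labelings and uniform responses. This satisfies Assumption 1 when $\epsilon\le h$, and the sources carry no information about $\xi$. Now (8) permits $\epsilon\asymp\min\{h,n_0^{-1/(r+q)}\}$. By Lemma C.1, the two choices together give $\varepsilon_{\rm pool}$.

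For $\varepsilon_{\rm reg}$, take $\delta=1$, $\epsilon\asymp\varepsilon_{\rm reg}$, $a=c\epsilon$ and $\xi\equiv1$. Give the sources a fixed balanced labeling. In the target, use each first label $k$ equally often, and let the $I$ second labels $\sigma_i$ be the unknown signs. Overlap holds with constant 2. Flipping one sign gives $\mathsf H^2\lesssim n_0a^2/I\lesssim c^2$. The proof of Lemma C.1, applied cell by cell, gives risk at least a constant times $a$. □

### C.2 Sources with hidden labels

Suppose $(\epsilon,\eta)$ satisfies (T) and $\epsilon\ge\varepsilon_{\rm reg}$. Then $\eta^{q-2}\ge\epsilon^{r+q-d-2}\ge\epsilon^{q-2}$, so $\eta\ge\epsilon$. We may therefore take $\delta\asymp\epsilon/\eta$. Inequality (T) becomes
$$KJ\gtrsim n_0\eta^2\gtrsim I.\tag{9}$$
In particular $J\gtrsim K$, since $d\ge2r$.

Draw the labels of all source cells independently and uniformly. By Chernoff's bound, all source labelings are admissible except with probability $TKe^{-I/(8K)}$. This is $o(1)$, because (T) gives $I/K\ge n_0^{1/(r+q)}$.

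Condition on the cell memberships, whose law does not involve $\xi$. After averaging over the labels, distinct cells are independent. A cell with $v$ observations has the following density with respect to the uniform law:
$$\Lambda_\xi=\frac2K\sum_kE_{\xi_k},\qquad E_\zeta=\frac12\sum_{\sigma=\pm1}\prod_{l=1}^v\big(1+\sigma a\chi_\zeta(x_l,y_l)\big).$$
Here $\xi_k$ is row $k$ of $\xi$, and $\chi_\zeta(x,y)=\psi(x)\sum_w\zeta_w\varphi_w(y)$.

Let $\beta\le1$ be the mean of $\psi^2$ on a cell. Put $\rho(\zeta,\zeta')=\langle\zeta,\zeta'\rangle/J$. Integrating one observation at a time gives
$$\int E_\zeta E_{\zeta'}=G_v\big(\beta a^2\rho(\zeta,\zeta')\big),\qquad G_v(x)=\frac{(1+x)^v+(1-x)^v}2.\tag{10}$$
Note that $G_v(0)=1$, $G_v'(0)=0$ and $|G_v''(x)|\le v(v-1)e^{v|x|}$.

**Lemma C.3.** $\mathfrak R_{\rm or}\gtrsim\varepsilon_{\rm pair}$.

*Proof.* By Lemma C.2 we may assume $\varepsilon_{\rm pair}\ge\varepsilon_{\rm reg}$. Take $(\epsilon,\eta)$ attaining $\varepsilon_{\rm pair}$, and set $a=c\eta$.

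Let $\xi'$ differ from $\xi$ in one entry. Only one mixture component changes, so (10) gives
$$\int(\Lambda_\xi-\Lambda_{\xi'})^2=\frac8{K^2}\Big[G_v(\beta a^2)-G_v\big(\beta a^2(1-2/J)\big)\Big]\le\frac{16\,v(v-1)a^4e^{va^2}}{K^2J}.$$
Apply the arithmetic–geometric mean inequality to the two values of $\sigma$. It gives the pointwise bound $E_\zeta\ge(1-a^2)^{v/2}\ge e^{-va^2}$. The cell therefore contributes
$$\mathsf H^2\le\frac{4\,v(v-1)a^4e^{2va^2}}{K^2J}.$$

The count $v$ is $\mathrm{Bin}(m,1/I)$. Put $z=e^{2a^2}$. Since (C) gives $\lambda a^2\lesssim1$,
$$\mathbb E\,v(v-1)z^v=\frac{m(m-1)}{I^2}z^2\Big(1+\frac{z-1}I\Big)^{m-2}\lesssim\frac{m^2}{I^2}.$$
Sum over the $sI$ source cells, and use (8) for the target. The full data laws satisfy
$$\mathsf H^2\lesssim\frac{n_0a^2}{KJ}+\frac{sm^2a^4}{IK^2J}\lesssim c^2,$$
by (T) and (P). For small $c$, Assouad's lemma applies. Discarding inadmissible labelings reduces the expected fraction of errors by $o(1)$. Lemma C.1 then gives risk at least a constant times $a\delta\asymp\varepsilon_{\rm pair}$. □

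### C.3 Erasing the sources

**Lemma C.4.** *Under (2), $\mathfrak R_{\rm sel}\gtrsim\ell^{-6}\varepsilon_{\rm rob}$.*

*Proof.* Since $\mathfrak R_{\rm sel}\ge\mathfrak R_{\rm or}$, we may assume $\varepsilon_{\rm rob}\ge\varepsilon_{\rm reg}$. Take $(\epsilon,\eta)$ attaining $\varepsilon_{\rm rob}$. Use the construction of Section C.2 with $a=\eta/\ell^6$. Inequality (O) gives
$$m^2\eta^4\lesssim IK,\qquad\lambda\eta^2\lesssim1.\tag{11}$$

Call $\xi$ *typical* if the average of $\rho(\xi_k,\xi_{k'})^2$ over all $k,k'$ is at most $\ell/K$. For uniform $\xi$, this average has mean at most $2/K+1/J\lesssim1/K$. So $\xi$ is typical with probability $1-O(1/\ell)$.

Fix a typical $\xi$. Let $P_\xi$ be the law of one whole source, averaged over its labels, and let $P_*$ be the uniform law. Then $dP_\xi/dP_*=\prod_i\Lambda_i$, where $\Lambda_i$ is the density of cell $i$. Call a probability *negligible* if it decays faster than every power of $n_0$. We claim that
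$$\varrho:=P_\xi\Big(\prod_i\Lambda_i>e^{1/\ell}\Big)\quad\text{is negligible}.\tag{12}$$

*Step 1: counts.* Let $v_i$ be the cell counts. Outside a negligible event,
$$\max_iv_i\le v_*:=C\ell^2\max\{1,\lambda\},\qquad\sum_iv_i(v_i-1)\lesssim\ell^4(1+m^2/I).$$
The first bound is Chernoff's. For the second, the sum is at most $v_*\sum_i(v_i-1)_+$. The last sum counts observations that fall in an already occupied cell, so it is stochastically dominated by $\mathrm{Bin}(m,\min\{1,\lambda\})$. If $\lambda\ge1$, bound it by $m$. Otherwise, Chernoff's inequality bounds it by $C(m\lambda+\ell^2)$.

From now on, condition on cell memberships satisfying these two bounds. By (11), $v_*a^2\lesssim\ell^{-10}$. By (10), typicality and (11),
$$\sum_i\int(\Lambda_i-1)^2\lesssim\frac{\ell a^4}K\sum_iv_i(v_i-1)\lesssim\ell^{-19}.\tag{13}$$

*Step 2: individual cells.* Given its label, the observations in a cell are independent. Each $\chi_{\xi_k}(x_l,y_l)$ lies in $[-1,1]$ and has mean at most $a$ in absolute value. By Hoeffding's inequality, outside a negligible event,
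$$\Big|\sum_l\chi_{\xi_k}(x_l,y_l)\Big|\le av_*+\ell\sqrt{v_*}$$
for every cell and every $k$. Put $\omega=\ell^3$. Using $1+x\le e^x$, we obtain
$$\Lambda_i\le\exp(a^2v_*+a\ell\sqrt{v_*})\le\exp(C\ell^{-4})\le1+1/\omega\qquad\text{for all }i.$$

*Step 3: the product.* Taylor's formula gives, for all $x\ge0$,
$$x^{\omega+1}\mathbf 1\{x\le1+1/\omega\}\le1+(\omega+1)(x-1)+C\omega^2(x-1)^2.$$
The cells are conditionally independent and $\int\Lambda_i=1$. Hence, by (13),
$$\mathbb E_{P_\xi}\prod_i\Lambda_i^\omega\,\mathbf 1\{\Lambda_i\le1+1/\omega\}\le\exp(C\omega^2\ell^{-19})\le2.$$
By Markov's inequality, the remaining probability in (12) is at most $2e^{-\omega/\ell}=2e^{-\ell^2}$. This proves (12).

*Step 4: the outliers.* Let $\alpha=e^{-1/\ell}$. Let $P'_\xi$ be the restriction of $P_\xi$ to $\{\prod_i\Lambda_i\le1/\alpha\}$. Then $P_*-\alpha P'_\xi$ is a nonnegative measure of mass $1-\alpha+\alpha\varrho$. Let $O_\xi$ be its normalization. We have
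$$\alpha P_\xi+(1-\alpha)O_\xi-P_*=\alpha(P_\xi-P'_\xi)-\alpha\varrho\,O_\xi,$$
so the mixture $\alpha P_\xi+(1-\alpha)O_\xi$ is within $\varrho$ of $P_*$ in total variation.

Independently for each source, generate it from random labels with probability $\alpha$, and draw its data from $O_\xi$ otherwise. For atypical $\xi$, define the sources arbitrarily.

The expected number of sources drawn from $O_\xi$ is at most $T/\ell$, whereas (2) permits $T-s\ge T/B$ outliers. Thus, with probability $1-o(1)$, the matrix $\xi$ is typical and at least $s$ sources are generated from admissible labelings. On this event the instance belongs to the model, with any $s$ of those sources as $S$.

By (12) and Assumption 3, $T\varrho=o(1)$ uniformly over typical $\xi$. The joint law of $\xi$ and all data is therefore within $o(1)$, in total variation, of the law under which the sources are independent draws from $P_*$. Under that law only the target carries information. By (8), (9) and Assouad's lemma, the expected fraction of wrong signs is then at least $1/4$.

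Returning to the actual law and discarding invalid instances loses $o(1)$. Lemma C.1 gives risk at least a constant times $a\delta\asymp\ell^{-6}\varepsilon_{\rm rob}$. □

## D PROOFS OF THE THEOREMS

**Proof of Theorem 4.1.** Lemmas C.2 and C.3 give the lower bound.

For the upper bound, work on the event of Lemma B.4. By (i), $V^*$ is a feasible choice in Stage 1. By (ii), the chosen $V$ satisfies $\sup_{F\perp V}\Psi_S(F)\lesssim\ell^{3/2}\eta$. Lemma B.1 then gives (3), since the exceptional event contributes at most $1/n_0$. Apply Lemma A.3, and note that (1) gives $\min\{\epsilon_0,\epsilon_1+h\}\lesssim\varepsilon_{\rm or}$. □

**Proof of Theorem 5.1.** The lower bound follows from $\mathfrak R_{\rm sel}\ge\mathfrak R_{\rm or}$ and Lemma C.4.

The maximal family has at most $2T/s\le2B$ members, so $\dim V\le2BD$. Work on the event of Lemma B.4. By (i), every subset of $S$ of size $\lceil s/2\rceil$ is certified, with subspace $V^*$. By maximality, the family covers at least half of $S$. Some member $A$ therefore satisfies $|A\cap S|\ge s/(4B)$.

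If $F\perp V$, then $F\perp V_A$, and certification gives $\hat\Theta_{A\cap S}(F)\le\tau$. By (ii), $\Psi_{A\cap S}(F)\lesssim\ell^{3/2}\eta$. Lemma B.1, applied to $A\cap S$, gives (3). Lemma A.3 completes the proof, since now $\min\{\epsilon_0,\epsilon_1+h\}\lesssim\varepsilon_{\rm or}+\varepsilon_{\rm rob}$. □

**Proof of Theorem 5.2.** For the lower bound, add outlier sources with uniform data to the instances of Lemmas C.2 and C.3.

For the upper bound, run the estimator of Section 4 with $[T]$ in place of $S$ and $T$ in place of $s$. By (2), this changes the rates only by constants. Lemmas B.2–B.4 use only independence and the density bounds, so they apply to $[T]$. With probability at least $1-1/n_0$, they give
$$\Psi_S(F)\le\Psi_{[T]}(F)\lesssim\ell^{3/2}\eta\qquad\text{for all }F\perp V,$$
where both quantities are normalized by $TI$. Apply Lemma B.1 to the true reliable set, which introduces the factor $T/s\le B$. This proves (3), and Lemma A.3 gives the result. □
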